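# Data Compression and Learnability under Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Littlestone and Warmuth proved that an algorithm which compresses every sample to a kernel of $k$ observations learns from independent observations. We determine how far the independence assumption can be weakened. Every compression scheme with kernel size $k$ learns from $(3k+2)$-wise independent samples, and some scheme does not learn from $(3k+1)$-wise independent samples. As in the original model, learning means that the sample size does not depend on the distribution. For fixed $k$ and each fixed degree of independence from $3k+2$ on, we find the worst-case sample size for small error and failure probability, up to a constant factor.

We then consider ranked schemes, in which any $k$ observations that maximize a fixed score may serve as the kernel. These include the schemes that come from linear programming and margin maximization. For every $k\ge3$ their exact threshold is $\lceil 5k/3\rceil-1$. The lower bound also holds for stable compression schemes.

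## 1 INTRODUCTION

The basic theorem of [LW86] puts no condition on the distribution of a single observation, but it takes all $m$ observations to be independent. The hypothesis depends on only $k$ of them. One may therefore hope that it is enough for every set of slightly more than $k$ observations to be independent. Such samples arise when data are selected by hashing or generated from a short seed. We show that considerably more independence is needed, and we find the exact amount.

We recall the model. A concept is a function $\xi:X\to\{0,1\}$, and a sample is a sequence of $m\ge k$ points labeled by a concept from a class $C$. A *compression scheme with kernel size $k$* is a pair of maps $\kappa,\rho$ with two properties.

(C1) The map $\kappa$ selects from each sample a labeled subsequence $T$ of length $k$, the *kernel*.

(C2) The hypothesis $\rho(T,\cdot):X\to\{0,1\}$ agrees with every label in the sample.

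In a scheme with *additional information*, $\kappa$ also passes to $\rho$ an element of a fixed finite set $Q$. Otherwise the scheme is *basic*. Domains are standard Borel spaces, and all concepts and maps are Borel. The *error* of a hypothesis is the probability that it differs from $\xi$ at a fresh point drawn from the underlying distribution $P$.

A random sample $x_1,\dots,x_m$, with $m\ge t$, is *$t$-wise independent* if any $t$ of its coordinates have law $P^t$. A scheme *learns from $t$-wise independent samples* if the following holds.

(L$_t$) For all $\epsilon,\delta>0$ there is an $m_0$ such that the error exceeds $\epsilon$ with probability at most $\delta$, for every $\xi\in C$, every $P$, and every $t$-wise independent sample of size $m\ge m_0$.

The *threshold* of a family of schemes is the least $t$ for which all its members satisfy (L$_t$).

In Sections 2 and 3 we show that the threshold for all schemes with kernel size $k$ is $3k+2$. For $t\ge3k+2$ and small $\epsilon,\delta$, the worst basic scheme needs
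$$\Theta\Big((\delta\epsilon^{j})^{-1/(j-k)}\Big),\qquad j=\lfloor (t-k)/2\rfloor,$$
observations, with constants depending on $k$ and $t$. At the threshold this is $\Theta(1/(\delta\epsilon^{k+1}))$.

In Sections 4 and 5 we treat ranked schemes, which choose the kernel by maximizing a score. For $k\ge3$ their threshold is $\lceil5k/3\rceil-1$. Here a union bound over all kernels is too weak. We replace it by a theorem that locates the maximizer of an arbitrary function of several sample points.

Much work since [LW86] concerns the existence of small kernels [FW95, MY16, C+26]. For fully independent samples, the error rates of compression schemes are studied in [FW95, HK19], and those of stable schemes in [BHMZ20]. Moment inequalities and union bounds have long been used to show that bounded independence suffices for geometric sampling [M96, GR97]. Section 2 is an argument of that standard kind. The largest probability that bits with limited independence are all zero is studied in [BGP12, PYY11]. Lemmas 2.1 and 3.2 are versions of those results, and we prove them for completeness. Subgraph counts under limited independence of the *edges* of a random graph are studied in [AN08]. Our contributions are Theorems 3.1, 4.1 and 5.1. We know of no earlier determination of either threshold.

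**Notation.** We write $[m]=\{1,\dots,m\}$ and $a^+=\max(a,0)$. For $I\subseteq[m]$, $x_I$ is the subsequence indexed by $I$. Constants depend only on $k$ and $t$ unless stated otherwise.

## 2 AN UPPER BOUND FOR ALL SCHEMES

**Lemma 2.1:** Let $b_1,\dots,b_N$ be $2j$-wise independent bits with mean $q\in(0,1)$. They are all zero with probability at most $1/D$, where
$$D=\sum_{a=0}^{j}\binom Na\Big(\frac q{1-q}\Big)^a .$$

**Proof:** The variables $\psi_i=(q-b_i)/(1-q)$ have mean zero and variance $q/(1-q)$. Put $F=\sum_{|A|\le j}\prod_{i\in A}\psi_i$. Its terms are orthogonal, so $EF^2=D$. When all bits are zero, $F=D$. Apply Markov's inequality to $F^2$. □

**Theorem 2.2:** Let $m\ge t\ge k$, $0<\epsilon<1$ and $j=\lfloor(t-k)/2\rfloor$. For a scheme with kernel size $k$ and additional information $Q$, a $t$-wise independent sample leads to error greater than $\epsilon$ with probability at most
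$$\frac{|Q|\binom mk}{\sum_{a=0}^{j}\binom{m-k}{a}\big(\frac{\epsilon}{1-\epsilon}\big)^a}
=O\Big(\frac{|Q|\,m^k}{(\epsilon m)^{j}}\Big).$$

**Proof:** The claim is trivial for $j=0$. Otherwise fix an element of $Q$ and a $k$-set $I$ of indices, and condition on $x_I$. This fixes a hypothesis, with error $q$, say. The other $m-k$ points are conditionally $(t-k)$-wise independent with law $P$. If $q=1$, the hypothesis is almost surely inconsistent with them. If $\epsilon<q<1$, Lemma 2.1 bounds the probability of consistency, and that bound decreases in $q$. Sum over $I$ and $Q$. □

Extending the sum in the denominator to all $a\le m-k$ gives $|Q|\binom mk(1-\epsilon)^{m-k}$, the bound of [LW86]. The bound above tends to zero when $j>k$, that is, when $t\ge3k+2$.

## 3 A SCHEME THAT ATTAINS THE BOUND

**Theorem 3.1:** For each $k\ge1$ there is a basic scheme with kernel size $k$, for the class consisting of the zero concept, with the following property. Let $t\ge k$ and $j=\lfloor(t-k)/2\rfloor$. There are constants $c,c_0>0$ such that, whenever $\epsilon\le1/6$ and $\epsilon m\ge c_0$, some $P$ and some $t$-wise independent sample of size $m$ lead to error greater than $\epsilon$ with probability at least
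$$\Big(1-\frac{10}m\Big)\Big(1-\exp\Big(-\frac{c\,m^k}{(\epsilon m)^j}\Big)\Big).$$

We need two lemmas, both of which are used again in Section 5. The first is a converse to Lemma 2.1.

**Lemma 3.2:** For every $j\ge0$ there are $c_j,\lambda_j>0$ with the following property. If $q\le1/2$ and $\lambda=qN\ge\lambda_j$, there are $N$ bits with mean $q$ which are $(2j+1)$-wise independent and are all zero with probability at least $c_j\lambda^{-j}$.

**Proof:** It suffices to find a random integer $Z\in\{0,\dots,N\}$ with the required atom at zero and with the first $2j+1$ moments of the binomial law $B(N,q)$. Given $Z$, place $Z$ ones uniformly at random. Any $a\le2j+1$ specified bits are then all one with probability $E\binom Za/\binom Na=q^a$, which gives the required independence.

Let $\sigma^2=\lambda(1-q)\ge\lambda/2$ and $Y(z)=(z-\lambda)/\sigma$. Put $y_0=Y(0)$ and $y_1=Y(\lfloor2\lambda\rfloor)$. For large $\lambda$ we have $|y_0|,|y_1|\le\sqrt{2\lambda}$ and $|y_0+y_1|\le1$. Let $\alpha=c_j\lambda^{-j}$ and
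$$v_a=\alpha(y_0^a+y_1^a),\qquad 0\le a\le2j+1.$$
Each $|v_a|$ is at most $c_j$ times a constant depending on $j$. For $a\le2j$ this is immediate. For $a=2j+1$ it follows from
$$|y_0^{2j+1}+y_1^{2j+1}|\le(2j+1)(2\lambda)^j\,|y_0+y_1|.$$

Under the binomial law, consider the matrix with entries $E[Y^{a+b}1_{|Y|\le1}]$, for $0\le a,b\le2j+1$. By the central limit theorem it converges, as $\sigma\to\infty$, to its Gaussian counterpart, which is positive definite. Its inverse is therefore uniformly bounded for large $\lambda$.

Hence there is a function $g$, equal to a polynomial in $Y$ times $1_{|Y|\le1}$, such that $E[gY^a]=-v_a$ for $0\le a\le2j+1$. If $c_j$ is small enough, then $|g|\le1$. Multiply the binomial probabilities by $1+g$, and add mass $\alpha$ at each of $0$ and $\lfloor2\lambda\rfloor\le N$. The resulting measure is nonnegative, and its moments of orders $0,\dots,2j+1$ are those of the binomial law. □

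The second lemma lets us prescribe relations among the sample points. It uses additive secret sharing.

Let $X_0$ consist of all quadruples $x=(n,p,q,\tau)$. Here the *name* $n$ is a positive integer, $p,q\in(0,1)$, and the *table* $\tau$ assigns a number in $[0,1)$ to each pair of finite sets of names. This is a standard Borel space. For finite collections $A\ne\emptyset$ and $B$ of points, all with different names, define
$$u(A,B)=\sum_{x\in A\cup B}\tau_x(\text{names of }A,\ \text{names of }B)\pmod 1 .$$
Define two kinds of bits by
$$e(A)=1\iff u(A,\emptyset)<p,\qquad b(A,y)=1\iff u(A,\{y\})<q,$$
where $p,q$ are read from the point of $A$ with the least name. A bit is defined to be zero if its arguments repeat a name.

Let $P_{m,p,q}$ be the distribution with the given $p,q$, a uniform name in $[m^3]$, and independent uniform table entries. Fix a collection $A$ of at most $m$ points with different names and these parameters. A fresh point $y$ has a new name with probability at least $1-1/m$. Given that it does, $e(\{y\})$ and $b(A,y)$ are independent with means $p$ and $q$, because they use different entries of its table.

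An *array* is a family of random bits $e_A$ and $b_{A,i}$, indexed by $\emptyset\ne A\subseteq[m]$ and $i\in[m]\setminus A$. Call it *$t$-local* if, for each $t$-set $W\subseteq[m]$, the bits whose indices all lie in $W$ are independent, with mean $p$ for the $e$'s and $q$ for the $b$'s.

**Lemma 3.3:** Every $t$-local array can be coupled with a $t$-wise independent sample from $P_{m,p,q}$ as follows. On an event of probability at least $1-1/m$, independent of the array, the names are distinct and
$$e(x_A)=e_A,\qquad b(x_A,x_i)=b_{A,i}\qquad\text{for all }A,i .$$

**Proof:** Draw the names independently of each other and of the array. They are distinct with probability at least $1-1/m$. If they are not, draw all tables independently.

Suppose they are distinct. Attach to each bit of the array a number $U$. If the bit has mean $r$, draw $U$ uniformly from $[0,r)$ when the bit is one, and from $[r,1)$ when it is zero. Make these draws independently. The numbers attached to the bits inside any $t$-set are then independent and uniform on $[0,1)$.

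Each bit corresponds to one table entry of each point that it involves, and different bits correspond to different entries. Draw these entries uniformly subject to their sum being $U$ modulo 1, independently for different bits. Draw all remaining entries independently and uniformly. This gives the stated equalities.

Now fix a $t$-set $W$. If a bit involves an index outside $W$, then $W$ holds a proper subset of its entries. These are uniform and independent, even given all the numbers $U$ and the entries of all other bits. For the bits inside $W$ the sums are independent and uniform, so their entries are too. Thus, whatever the names, the tables in $W$ are independent and uniform. □

**Proof of Theorem 3.1:** Call a point $x\in X_0$ *high* if $e(\{x\})=1$, and *low* otherwise. Put $\rho(T,y)=1$ exactly when all points of $T$ are low, $y$ is high, and $b(T,y)=1$.

Let $\kappa$ choose the first subsequence of $k$ low points whose hypothesis is zero on the sample. If there is none, the sample has a high point. In that case $\kappa$ chooses the first subsequence of length $k$ containing a high point, and its hypothesis is identically zero. So (C1) and (C2) hold for all samples.

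We build an array with $p=1/2$ and $q=3\epsilon$. Draw the bits $e_{\{i\}}$ independently, and let $N$ be the number of high indices. By Chebyshev's inequality, $m/3\le N\le2m/3$ with probability at least $1-9/m$. In that case, for each $k$-set $A$ of low indices, draw the vector $(b_{A,i})_{i\text{ high}}$ from Lemma 3.2. Do so independently for different $A$. Draw all bits not yet specified independently.

A $t$-set contains at most $t-k\le2j+1$ bits from each of these vectors. Hence the array is $t$-local, and we apply Lemma 3.3.

When $m/3\le N\le2m/3$, there are at least $(m/3k)^k$ such vectors. They are independent, and each is zero with probability at least $c_j(2\epsilon m)^{-j}$. If one of them is zero and the names are distinct, $\kappa$ selects a kernel of low points. Its error is at least $(1-1/m)\,3\epsilon/2>\epsilon$. Multiplying the probabilities gives the theorem. □

**Corollary 3.4:** The threshold for schemes with kernel size $k$ is $3k+2$, with or without additional information. Let $t\ge3k+2$ and $\delta\le1/4$, and let $\epsilon$ be sufficiently small in terms of $k,t$. The least $m_0$ that serves in (L$_t$) for all basic schemes with kernel size $k$ is $\Theta((\delta\epsilon^j)^{-1/(j-k)})$.

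**Proof:** The upper bounds follow from Theorem 2.2. For $t=3k+1$ we have $j=k$, and the bound of Theorem 3.1 tends to $1-\exp(-c\epsilon^{-k})>0$ as $m\to\infty$.

For $j>k$ take $m=\lfloor c'(\delta\epsilon^j)^{-1/(j-k)}\rfloor$, with $c'$ so small that $cm^k/(\epsilon m)^j\ge4\delta$. For small $\epsilon$ we have $\epsilon m\ge c_0$ and $m\ge20$. The failure probability is then at least $(1-e^{-4\delta})/2>\delta$. □

**Remark:** The construction can be placed inside a familiar class. Consider orthogonal rectangles in the plane, including the empty one. The usual scheme keeps four points and returns the bounding box of the positive ones. It learns from pairwise independent samples, since its error exceeds $\epsilon$ only if the sample misses one of four fixed strips of mass at least $\epsilon/4$.

Now change this scheme only on samples with no positive point. On those, run the scheme of Theorem 3.1 through a Borel isomorphism between the plane and $X_0$. The class and the kernel size are unchanged, but the new scheme learns from $t$-wise independent samples exactly when $t\ge14$.

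## 4 RANKED SCHEMES

The scheme of Section 3 searches the sample for a misleading kernel. Many algorithms have much less freedom. Call a basic scheme *ranked* if there is a symmetric real Borel function $s$ of $k$ labeled points, the *score*, with the following property.

(R) The map $\kappa$ selects a subsequence of maximum score. Moreover, in every sample, every subsequence of length $k$ with maximum score gives a consistent hypothesis.

For rectangles, the score can be the perimeter of the bounding box of the positive points, or $-1$ if there are none. More generally, suppose the hypothesis is the unique solution of a minimization problem with one constraint for each observation, and that some $k$ constraints always determine it. Then the optimal value is a score. This is the situation in linear programming and its relatives [SW92], including margin maximization.

**Theorem 4.1:** For $k\ge3$, every ranked scheme with kernel size $k$ learns from $(\lceil5k/3\rceil-1)$-wise independent samples. The required sample size depends only on $k,\epsilon,\delta$.

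The main step is Lemma 4.4, which concerns maximizers alone. In the three lemmas below, $X$ is finite and $P$ is positive on $X$. We regard the sample as the random set $S=\{(i,x_i):i\in[m]\}$.

A *face* is a subset of $[m]\times X$ with distinct first coordinates, and an $\ell$-face is a face of size $\ell$. The *weight* of a face is $w(F)=\prod_{(i,x)\in F}P(x)$. This equals $\Pr(F\subseteq S)$ when $|F|\le t$. The weight of a family is the sum of the weights of its members. A family $\mathcal C$ *covers* a family $\mathcal H$ if each member of $\mathcal H$ contains a member of $\mathcal C$.

Let $\mathcal H$ be a family of $\ell$-faces, where $\ell\le t$, and let $0<\eta<1$. Call $\mathcal H$ *$\eta$-abundant over* a face $I$ if there is a probability distribution $\nu$ on the members of $\mathcal H$ containing $I$ such that
$$N_I=\sum_F\nu(F)\frac{w(I)}{w(F)}1_{F\subseteq S}
\qquad\text{satisfies}\qquad E\big[\,|N_I-1|\ \big|\ I\subseteq S\big]\le\eta .$$
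For $I=\emptyset$ we say simply *$\eta$-abundant*. We use two facts.

(A1) With probability at least $1-\eta$, the sample contains a member of a given $\eta$-abundant family. Indeed, $N_\emptyset=0$ when it contains none.

(A2) If $\mathcal H$ is $\eta$-abundant over every member of an $\eta'$-abundant family, then $\mathcal H$ is $(\eta+\eta')$-abundant.

To see (A2), let $\nu'$ witness the abundance of the second family, with sum $N'$. Mix the distributions for the faces $I$ according to $\nu'$. The sum $N$ for this mixture satisfies
$$N-N'=\sum_I\nu'(I)\frac{1_{I\subseteq S}}{w(I)}(N_I-1),$$
so $E|N-N'|\le\eta$.

The first lemma is an elementary case of the duality between covers and spread measures, as used in [T10, FKNP21].

**Lemma 4.2:** Let $|I|<\ell$ and $2\ell-|I|\le t$. Suppose a family $\mathcal H$ of $\ell$-faces is not $\eta$-abundant over $I$. Then its members containing $I$ have a cover of weight at most $4^\ell\eta^{-2}w(I)$, consisting of faces of size at most $\ell$ that strictly contain $I$.

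**Proof:** We may assume that some member contains $I$. Write $w'=w/w(I)$. Choose numbers $\mu(F)\ge0$ on the members containing $I$ so as to maximize their sum $M$, subject to
$$\sum_{F\supseteq J}\mu(F)\le w'(J)\qquad\text{for all faces }J\supsetneq I .$$
Then $0<M<\infty$. Let $\mathcal C$ be the set of $J$ for which equality holds. By maximality $\mathcal C$ is a cover, and $w'(\mathcal C)\le2^\ell M$.

Take $\nu=\mu/M$ and condition on $I\subseteq S$, so that $EN_I=1$. Two members $F,F'$ containing $I$ have $|F\cup F'|\le t$. The conditional probability that both lie in $S$ is therefore either zero or $w'(F)w'(F')/w'(F\cap F')$. Hence
$$EN_I^2\le\frac1{M^2}\sum_{F,F'}\frac{\mu(F)\mu(F')}{w'(F\cap F')}\le1+\frac{2^\ell}M .$$
In the last step, the pairs with $F\cap F'=I$ contribute at most 1. For the other pairs, fix $F$ and $J=F\cap F'$ and use the constraint for $J$.

Since abundance fails, $\eta^2<2^\ell/M$. Thus $w'(\mathcal C)\le4^\ell\eta^{-2}$. □

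When $t<2\ell$, the second moment is not available over the empty face. The next lemma takes its place. Fix an integer $h\ge1$, and define the *cost* of a family $\mathcal C$ as
$$\sum_{J\in\mathcal C}w(J)\,m^{-(|J|-h)^+}.$$

**Lemma 4.3:** Let $\ell\ge1$ and $\ell+h\le t$. A family $\mathcal H$ of $\ell$-faces that is not $\eta$-abundant has a cover by nonempty faces of size at most $\ell$ whose cost is at most a constant $K(\ell,h,\eta)$.

**Proof:** We use induction on $\ell$. If $\ell\le h$, apply Lemma 4.2 with $I=\emptyset$.

Let $\ell>h$. Call a face $I$ *rich* if $\ell-h\le|I|<\ell$ and $\mathcal H$ is $\eta/2$-abundant over $I$. By (A2), the rich faces of any one size do not form an $\eta/2$-abundant family. By induction they have a cover of bounded cost. These $h$ covers together cover all members of $\mathcal H$ that contain a rich face.

For the remaining members, start with the list of all $(\ell-h)$-faces, which has weight $\binom m{\ell-h}\le m^{\ell-h}$. In each round, discard the rich faces and keep the $\ell$-faces. Replace every other face $I$ by its cover from Lemma 4.2, with parameter $\eta/2$. That lemma applies because $2\ell-|I|\le\ell+h\le t$.

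The list always covers the members of $\mathcal H$ that contain no rich face. A round multiplies its weight by at most $4^{\ell+1}\eta^{-2}$. After $h$ rounds it consists of $\ell$-faces, so its cost is at most $(4^{\ell+1}\eta^{-2})^h$. □

Given a linear order on the $\ell$-faces, call the greatest $\ell$-face contained in $S$ the *leader*.

**Lemma 4.4:** Let $\ell\ge0$, $h\ge1$ and $\ell+h\le t\le m$. For every order, every $t$-wise independent sample and every $\eta\in(0,1)$, there is a nonrandom family $\mathcal K$ of $\ell$-faces which contains the leader with probability at least $1-\eta$ and satisfies
$$w(\mathcal K)\le K'(\ell,h,\eta)\,m^{(\ell-h)^+}.$$

**Proof:** We use induction on $\ell$. For $\ell=0$ take $\mathcal K=\{\emptyset\}$.

For $\ell\ge1$, list the $\ell$-faces in decreasing order. The empty family is not $\eta/2$-abundant. The whole list is, since $\nu=w/\binom m\ell$ gives $N_\emptyset=1$. Let $\mathcal H$ be the longest initial segment that is not $\eta/2$-abundant, and let $F_0$ be the next face. By (A1), the leader belongs to $\mathcal H\cup\{F_0\}$ with probability at least $1-\eta/2$.

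Put $F_0$, whose weight is at most 1, into $\mathcal K$. By Lemma 4.3, $\mathcal H$ has a cover $\mathcal C$ of cost at most $K$, where we may assume $K\ge1$.

For each $J\in\mathcal C$ with $|J|\ge h$, put all $\ell$-faces containing $J$ into $\mathcal K$. They have weight at most $w(J)m^{\ell-|J|}$. The total over these $J$ is at most $Km^{\ell-h}$.

The faces $J\in\mathcal C$ with $|J|<h$ have total weight at most $K$. For each of them, condition on $J\subseteq S$. The other coordinates are $(t-|J|)$-wise independent. The order on the faces containing $J$ induces an order on the $(\ell-|J|)$-faces of those coordinates. Apply the induction hypothesis with parameter $\eta/(2K)$, adjoin $J$ to each resulting face, and put these faces into $\mathcal K$. This adds weight at most a constant times $w(J)m^{(\ell-h)^+}$.

If the leader contains such a $J$, it is also the greatest $\ell$-face in $S$ that contains $J$. So the probability that the leader contains $J$ and is outside $\mathcal K$ is at most $w(J)\eta/(2K)$. These probabilities sum to at most $\eta/2$. □

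**Proof of Theorem 4.1:** Put $\ell=k-1$ and $h=\lceil2k/3\rceil$, so that $t=\ell+h$. Fix the concept and omit the labels from the notation. For $\bar x\in X^\ell$ define
$$f(\bar x)=\sup\{r:P\{y:s(\bar x,y)\ge r\}\ge\epsilon/k\},\qquad Z(\bar x)=\{y:s(\bar x,y)\ge f(\bar x)\}.$$
The function $f$ is finite and Borel, and $P(Z(\bar x))\ge\epsilon/k$.

For an $\ell$-set $I$ of indices, let $E_I$ be the event that no $x_i$ with $i\notin I$ lies in $Z(x_I)$. Given $x_I$, the other points are $h$-wise independent. Lemma 2.1 gives
$$\Pr(E_I\mid x_I)=O\big((\epsilon m)^{-\lfloor h/2\rfloor}\big).\tag{1}$$

Suppose the kernel $T$ has error greater than $\epsilon$. If its hypothesis is wrong at $y$, then by (R) the score of $T$ is not maximum in the sample $(T,y)$. So replacing some point of $T$ by $y$ raises the score. Consequently $T$ has a subsequence $T'$ of length $\ell$ with
$$P\{y:s(T',y)>s(T)\}>\epsilon/k,$$
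and therefore $f(T')>s(T)$. No $k$ sample points have score above $s(T)$. It follows that *$E_I$ occurs for every $I$ that maximizes $f(x_I)$.*

We now pass to a finite domain, keeping $m$ fixed. Approximate $f$ in $P^\ell$-measure by functions $\tilde f$ that are constant on products of cells of a finite Borel partition of $X$. Each $x_I$ has law $P^\ell$, and there are finitely many $I$. We can therefore choose $\tilde f$ so that, with probability at least $1-\delta/3$, every maximizer of $\tilde f(x_I)$ also maximizes $f(x_I)$.

Replace each point by its cell, ignoring null cells. Order the $\ell$-faces by $\tilde f$, breaking ties arbitrarily, and apply Lemma 4.4 with $\eta=\delta/3$. Outside events of total probability $2\delta/3$, a large error implies that some face of $\mathcal K$ lies in $S$ and that $E_I$ occurs for its index set $I$. By (1),
$$\Pr(\text{error}>\epsilon)\le\frac{2\delta}3+K''(k,\delta)\,\frac{m^{(\ell-h)^+}}{(\epsilon m)^{\lfloor h/2\rfloor}} .$$
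We have $h\ge2$ and $h+\lfloor h/2\rfloor=\lfloor3h/2\rfloor\ge k>\ell$. Thus $\lfloor h/2\rfloor>(\ell-h)^+$, and the last term tends to zero. □

## 5 A RANKED SCHEME THAT FAILS

The last inequality of the proof is lost when $t$ is lowered by one. We show that learnability is lost as well.

**Theorem 5.1:** For each $k\ge3$ there is a ranked scheme with kernel size $k$, for the class consisting of the zero concept, with the following property. For every $\delta\in(0,1)$ there is an $\epsilon>0$ such that, for all large $m$, some $P$ and some $(\lceil5k/3\rceil-2)$-wise independent sample of size $m$ lead to error greater than $\epsilon$ with probability at least $(1-\delta)(1-1/m)$. This holds however ties in the score are broken.

**Proof:** Put
$$\ell=k-1,\qquad h=\lceil2k/3\rceil-1,\qquad t=\ell+h,\qquad j=\lfloor h/2\rfloor .$$
Then $h\ge1$ and $\ell-h=\lfloor k/3\rfloor\ge1$. Also $3h/2<k$, so $h+j\le\ell$. Hence
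$$\ell-h\ge\max(1,j).\tag{2}$$

*The scheme.* We use the domain $X_0$. The score of a $k$-tuple $T$ is the maximum of $e(A)(1+b(A,z))$ over all ways of dividing $T$ into an $\ell$-tuple $A$ and a point $z$. It is 0, 1 or 2. Let $\kappa$ select a subsequence of maximum score. Put $\rho(T,y)=1$ exactly when $s(T)=1$ and some $\ell$-tuple $A$ in $T$ has $e(A)=b(A,y)=1$.

If $\rho(T,y)=1$ at a sample point $y$, then $y$ is not in $A$, and $A$ together with $y$ has score 2. So $T$ does not have maximum score. This proves (R).

Suppose the names in the sample are distinct, exactly one $\ell$-set $A$ has $e(x_A)=1$, and $b(x_A,x_i)=0$ for all $i\notin A$. Then every kernel of maximum score contains $x_A$ and has score 1. Under $P_{m,p,q}$ with $q=2\epsilon$, its error is at least $2\epsilon(1-1/m)>\epsilon$. By Lemma 3.3, it remains to construct a $t$-local array that has this form with probability at least $1-\delta$.

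*A reference law.* A *configuration* is a collection of $\ell$-subsets of $[m]$, called *edges*, in which each edge $A$ carries a vector $(b_{A,i})_{i\notin A}$. Its *view* from a $t$-set $W$ consists of the edges $A\subseteq W$ and their bits $b_{A,i}$ with $i\in W$. Let $\epsilon\le1/4$, and set
$$\Delta=2^\ell m^h,\qquad p=\frac{\delta}{16\Delta},\qquad q=2\epsilon .$$

In the reference law, each $\ell$-set is an edge independently with probability $p$. The vectors of the edges are drawn independently from Lemma 3.2. For large $m$, each is $h$-wise independent and is zero with probability at least $c_j(2\epsilon m)^{-j}$.

A configuration gives an array. Let $e_A$, for $|A|=\ell$, indicate whether $A$ is an edge, keep the vectors of the edges, and draw all other bits independently. A view contains exactly $h$ bits of each of its edges, so the reference law gives a $t$-local array. The same is true of any law under which each view has its reference distribution.

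*Clusters.* Call two $\ell$-sets *adjacent* if their union has at most $t$ elements. Each is adjacent to at most $\Delta$ sets, itself included. A *cluster* is a nonempty configuration whose edges are connected under adjacency. Its size $|\gamma|$ is its number of edges. Every configuration splits into clusters, its components. Let $\pi(\gamma)$ be the reference probability that the cluster $\gamma$, with its vectors, is a component.

The numbers $\pi(\gamma)$ determine the distribution of every view. Indeed, the edges inside $W$ are pairwise adjacent, so they belong to a single component. The probability of a nonempty view is therefore the sum of $\pi(\gamma)$ over the clusters having that view. The empty view has the remaining probability. We may thus make the components depend on one another in any way that preserves these numbers.

Say that two clusters *conflict* if an edge of one is adjacent to an edge of the other. In particular, a cluster conflicts with itself. Counting rooted ordered spanning trees shows that at most $(4\Delta)^{n-1}$ connected collections of $n$ edges contain a given $\ell$-set. The clusters on any one such collection have total $\pi$ at most $p^n$. For every cluster $\gamma$ we therefore have
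$$\sum_{\substack{\gamma'\text{ conflicts with }\gamma\\|\gamma'|\ge|\gamma|}}\pi(\gamma')
\le\sum_{n\ge|\gamma|}|\gamma|\,\Delta(4\Delta)^{n-1}p^n
\le\sum_{n\ge1}n(\delta/4)^n\le\delta.\tag{3}$$

Call a cluster *special* if it is a single edge with the zero vector. A given $\ell$-set is an isolated edge with probability at least $p(1-\Delta p)\ge p/2$. So each special cluster $\gamma$ satisfies
$$\binom m\ell\pi(\gamma)\ge c\,\delta\,m^{\ell-h-j}\epsilon^{-j}$$
for a constant $c>0$. By (2) we can make the right side at least 1. If $j\ge1$, choose $\epsilon$ small in terms of $k$ and $\delta$. If $j=0$, it is enough that $m$ be large.

Define $\pi'(\gamma)=\pi(\gamma)-(1-\delta)/\binom m\ell$ for special clusters, and $\pi'(\gamma)=\pi(\gamma)$ for all others. Then $0\le\pi'\le\pi$.

*The new law.* Go through the finitely many clusters in order of nonincreasing size. Give each $\gamma$ a Borel set $B_\gamma\subseteq[0,\delta)$ of measure $\pi'(\gamma)$, disjoint from the sets already given to clusters that conflict with it. By (3) there is always room.

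Draw $\omega$ uniformly from $[0,1)$. If $\omega<\delta$, take the union of the clusters $\gamma$ with $\omega\in B_\gamma$. No two of them conflict, so they are exactly the components of the union. If $\omega\ge\delta$, take one special cluster, chosen uniformly.

Each cluster $\gamma$ is now a component with probability exactly $\pi(\gamma)$, so the resulting array is $t$-local. With probability at least $1-\delta$, the whole configuration is a single edge with the zero vector. This is the required form. □

**Corollary 5.2:** For $k\ge3$, the threshold for ranked schemes with kernel size $k$ is $\lceil5k/3\rceil-1$. □

## 6 DISCUSSION AND OPEN PROBLEMS

Both thresholds compare a number of candidates with the probability that one candidate misleads. An arbitrary scheme has about $m^k$ candidate kernels. Each can mislead with probability about $m^{-(t-k)/2}$, and the two quantities balance near $t=3k$. A ranked scheme must follow the leader, which leaves about $m^{2k-t}$ candidates. The balance then moves to about $t=5k/3$. Theorems 3.1 and 5.1 show that a sample can use all of this freedom while remaining exactly $t$-wise independent.

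The lower bounds concern schemes. They show that (C1) and (C2), even together with (R), do not certify an algorithm below these thresholds. They do not say that the concept class is hard for other algorithms, as the example of rectangles illustrates. Also, our distributions $P$ depend on $m$, which the distribution-free model permits. We have not determined the thresholds when the sample size may depend on $P$.

A scheme is *stable* if deleting observations outside the kernel does not change the hypothesis [BHMZ20]. If ties in Theorem 5.1 are broken by a fixed Borel linear order on multisets of $k$ points, the scheme there is stable. For $k\ge3$, the threshold for stable schemes therefore lies between $\lceil5k/3\rceil-1$ and $3k+2$. We do not know its value. The proof of Lemma 4.4 uses an order on the faces, and stability alone does not supply one.

Finally, Corollary 3.4 gives the order of the worst-case sample size for arbitrary schemes. For ranked schemes we have found the threshold, but the best dependence on $\epsilon$ and $\delta$ remains open.

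## REFERENCES

[AN08] Alon, N. and A. Nussboim, "k-wise independent random graphs," *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, 2008.

[BGP12] Benjamini, I., O. Gurel-Gurevich and R. Peled, "On K-wise independent distributions and Boolean functions," arXiv:1201.3261, 2012.

[BHMZ20] Bousquet, O., S. Hanneke, S. Moran and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," *Proceedings of the 33rd Conference on Learning Theory*, 2020.

[C+26] Cai, Y., V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang and M. K. Warmuth, "Near-quadratic sample compression for all VC classes," arXiv:2611.25011, 2026.

[FKNP21] Frankston, K., J. Kahn, B. Narayanan and J. Park, "Thresholds versus fractional expectation-thresholds," *Annals of Mathematics* 194, 2021.

[FW95] Floyd, S. and M. K. Warmuth, "Sample compression, learnability, and the Vapnik-Chervonenkis dimension," *Machine Learning* 21, 1995.

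[GR97] Goodrich, M. T. and E. A. Ramos, "Bounded-independence derandomization of geometric partitioning with applications to parallel fixed-dimensional linear programming," *Discrete and Computational Geometry* 18, 1997.

[HK19] Hanneke, S. and A. Kontorovich, "A sharp lower bound for agnostic learning with sample compression schemes," *Algorithmic Learning Theory*, 2019. Preprint: arXiv:1805.08140.

[LW86] Littlestone, N. and M. K. Warmuth, "Relating data compression and learnability," manuscript, University of California at Santa Cruz, 1986.

[M96] Mulmuley, K., "Randomized geometric algorithms and pseudorandom generators," *Algorithmica* 16, 1996.

[MY16] Moran, S. and A. Yehudayoff, "Sample compression schemes for VC classes," *Journal of the ACM* 63, 2016.

[PYY11] Peled, R., A. Yadin and A. Yehudayoff, "The maximal probability that k-wise independent bits are all 1," *Random Structures and Algorithms* 38, 2011.

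[SW92] Sharir, M. and E. Welzl, "A combinatorial bound for linear programming and related problems," *Proceedings of the 9th Symposium on Theoretical Aspects of Computer Science*, 1992.

[T10] Talagrand, M., "Are many small sets explicitly small?" *Proceedings of the 42nd ACM Symposium on Theory of Computing*, 2010.
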